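# Entrywise Adaptivity Is Necessary for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds over-the-air federated learning loses under $\alpha$-stable interference when the server does not treat gradient entries individually. We consider all server algorithms that commute with rotations inside blocks of $b$ of the $d$ entries. The case $b=d$ includes momentum, norm clipping, normalization, AdaGrad-Norm and full-matrix AdaGrad. For smooth nonconvex losses, large models and many clients, the optimal number of rounds in this class is

$$\Theta\Big(K(1+\rho)+\min\{K\rho\,b^{2/\alpha-1},\,b\}\Big)\qquad\text{for every }\alpha\in(0,2].$$

Here $K$ is the noiseless round complexity and $\rho$ is the interference-to-signal ratio per entry. The constants depend only on $\alpha$. Thus, for $\alpha<2$ and fixed $K,\rho$, every rotation-invariant method needs polynomially many rounds in $d$. We show that the Adam-OTA algorithm of Wang et al. is polynomially faster than all such methods. With random spreading at the transmitters, it needs only $\Theta(K(1+\rho))$ rounds, which is optimal. The class of losses is itself rotation invariant, so the separation is caused by the interference alone.

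**Index Terms:** Federated learning, over-the-air computing, adaptive stepsize, stable interference, rotation invariance, lower bound.

## I. Introduction

### A. Motivation

In over-the-air (OTA) federated learning, the server receives a faded sum of the clients' gradients, with impulsive interference added to every entry. Wang et al. [1] proposed dividing each received entry by a running power sum of its own magnitudes. In their experiments, with millions of parameters, the resulting AdaGrad-OTA and Adam-OTA algorithms clearly outperform server-side momentum.

Their analysis consists of upper bounds for these two algorithms. It leaves open whether a stepsize for each entry is needed. A better-tuned baseline, norm clipping, or a single adaptive stepsize might do equally well. Settling this requires a lower bound that covers all such alternatives at once.

### B. Main Contributions

- We find the round complexity of block-rotation-invariant algorithms up to constants, for every block size and tail index (Theorem 1). Sharing a stepsize among $b$ entries multiplies the cost of interference by $b^{2/\alpha-1}$, until the excess reaches order $b$ rounds.
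- We bound the round complexity of Adam-OTA with and without random spreading (Theorem 2).
- We show that the order of operations at the receiver matters. Normalizing before despreading is optimal, while despreading first forfeits the gain for every optimizer (Corollary 1).

For fixed $K$ and $\rho$, the results are as follows.

| Server algorithm | Rounds | At $\alpha=3/2$ |
|---|---|---|
| Best rotation-invariant method | $\Theta(d^{\min\{2/\alpha-1,1\}})$ | $d^{1/3}$ |
| Best method invariant in blocks of size $b$ | $\Theta(b^{\min\{2/\alpha-1,1\}})$ | $b^{1/3}$ |
| Adam-OTA | $O(d^{1-\alpha/2})$ | $d^{1/4}$ |
| Adam-OTA with spreading | $\Theta(1)$ | $1$ |

### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\alpha=(\sum_i|x_i|^\alpha)^{1/\alpha}$. For $b$ dividing $d$, the entries are split into blocks $B$ of size $b$, and $x^B$ is the restriction of $x$ to $B$. The letter $Z$ denotes an independent standard Gaussian vector. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on $\alpha$ unless stated otherwise.

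## II. Related Work

OTA training under stable interference is analyzed in [1]–[3], all through upper bounds. The analysis in [1] assumes that the interference has a finite $\alpha$-th moment. This fails for stable laws with $\alpha<2$, and we do not assume it.

Nonlinear updates for symmetric noise go back to Polyak and Tsypkin [4]. Entrywise medians give unbiased gradients of finite variance [5]. Both entrywise and norm-based nonlinearities attain the accuracy exponent $\epsilon^{-4}$ [6], so this exponent does not distinguish them. Zhang et al. [7] argued that entrywise clipping has better dimension dependence than norm clipping, and Yu et al. [8] made a related case for sign methods. Both comparisons are between upper bounds. Recent analyses of AdaGrad and Adam [9]–[11] concern those particular algorithms under moment conditions.

Lower bounds for rotation-invariant learners appear in Ng [12]. Known explanations of the advantage of diagonal adaptivity [13]–[15] use losses, constraints or error criteria that favor the coordinate axes. In our setting all of these are Euclidean. To our knowledge, no separation from all rotation-invariant methods was known in this setting.

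Our lower bound uses a chain of hidden random directions, as in [16], [17]. We construct a new chain in which each direction must be located in Euclidean norm before the next is revealed. Lemma 2 is a version of a distance estimate from [18], and Lemma 3 extends the negative second moment identity [19] to adaptively chosen perturbations. Limiting impulsive noise before despreading is a classical receiver design [20].

## III. System Model

A server and $N$ clients minimize $f=\frac1N\sum_nf_n$ on $\mathbb R^d$. In round $t$ the server broadcasts $w_t$ and receives

$$g_t=R_tX_t+\xi_t,\qquad X_t=\frac1N\sum_{n=1}^Nh_{n,t}\nabla f_n(w_t).\tag{1}$$

The gains $h_{n,t}$ are i.i.d., with mean normalized to $1$ and variance $\sigma_c^2$. The entries of the vectors $\xi_t$ are i.i.d. and independent of the gains. Their characteristic function is $e^{-|\sigma s|^\alpha}$, where $\sigma>0$ and $0<\alpha\le2$.

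The orthogonal matrix $R_t$ is an optional precoder, chosen by the server and applied by all clients. It does not change their transmit energy. Unless precoding is mentioned, $R_t=I$, which is the channel of [1].

A $T$-round *algorithm* $A$ has a random seed $\omega$ and measurable rules $w_t=A_t(\omega,g_0,\dots,g_{t-1})$ for $0\le t\le T$. It *succeeds* on an instance if $\|\nabla f(w_T)\|\le\epsilon$ with probability at least $1/2$.

## IV. Server Algorithms Over the Air

### A. Invariant and Span Algorithms

Two algorithms are *equivalent* if, for every fixed input sequence $(g_t)$, their sequences $(w_t)$ have the same law. For a block-diagonal orthogonal matrix $O$, define the conjugate algorithm
$$A^O_t(\omega,g_0,\dots,g_{t-1})=O\,A_t(\omega,O^\top g_0,\dots,O^\top g_{t-1}).$$

**Definition 1.** An algorithm $A$ is *$b$-invariant* if it is equivalent to $A^O$ for every such $O$.

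When started at the origin, momentum, norm clipping, normalized descent, AdaGrad-Norm, full-matrix AdaGrad and geometric-median aggregation are $d$-invariant, under any parameter schedule. Their blockwise versions are $b$-invariant. So is Adam with one second moment per block [21].

**Definition 2.** An algorithm is a *$b$-span algorithm* if its seed determines subspaces $W_0^B$ of dimension at most $T+1$ such that

$$w_t^B\in W_0^B+\operatorname{span}\{g_0^B,\dots,g_{t-1}^B\}\quad\text{for all }t,B.\tag{2}$$

The coefficients in (2) may depend arbitrarily on all received entries.

### B. Adam-OTA With and Without Spreading

Fix $p>0$ and $\beta_2\in(0,1)$. Starting from $w_0=0$ and $v_{-1}=0$, set

$$v_t=\beta_2v_{t-1}+(1-\beta_2)|g_t|^p,\qquad w_{t+1}=w_t-\eta R_t^\top\frac{g_t}{(v_t+\tau^p)^{1/p}}.\tag{3}$$

Powers and division are entrywise. The output is chosen uniformly from $w_0,\dots,w_{T-1}$. We use two modes.

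- **Plain mode** has $R_t=I$. For $p=\alpha$ this is Adam-OTA with $\beta_1=0$, the case treated in the proofs of [1].
- **Spread mode** has i.i.d. precoders satisfying
$$\mathbb E(R_tx)_i^4\le12\|x\|^4/d^2\quad\text{for all }x,i.\tag{4}$$

Haar matrices satisfy (4). So do random sign flips followed by the orthonormal discrete Hartley transform, at a cost of $O(d\log d)$ operations.

## V. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For all $w$, $\frac1N\sum_n\|\nabla f_n(w)-\nabla f(w)\|^2\le G^2$.

Define
$$K=L\Delta/\epsilon^2,\qquad \rho=\sigma^2d/\epsilon^2,\qquad \nu=\sigma_c^2/N.$$
Thus $\rho$ compares $\sigma^2$ with the mean squared entry of a gradient of norm $\epsilon$. Holding $\rho$ fixed as $d$ grows keeps the channel quality per waveform fixed.

Write $X_t=\bar h_t\nabla f(w_t)+e_t$, where $\bar h_t=\frac1N\sum_nh_{n,t}$. Conditionally on the past,

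$$\mathbb E(\bar h_t-1)^2=\nu,\quad \mathbb E\|e_t\|^2\le\nu G^2,\quad \mathbb E\|X_t-\nabla f(w_t)\|^2\le\nu(\|\nabla f(w_t)\|^2+G^2).\tag{5}$$

We need some standard facts about an interference vector $\xi\in\mathbb R^b$. The variable $\langle a,\xi\rangle$ is stable with scale $\sigma\|a\|_\alpha$, and its density is at most $C/(\sigma\|a\|_\alpha)$. For an orthogonal projector $P$, computing $\mathbb Ee^{i\sqrt s\langle PZ,\xi\rangle}$ in two ways gives

$$\mathbb Ee^{-s\|P\xi\|^2/2}=\mathbb Ee^{-(\sigma\sqrt s\|PZ\|_\alpha)^\alpha}.\tag{6}$$

Since $\min\{z^2,1\}\le3(1-e^{-z^2/2})$, it follows that

$$\mathbb P(\|\xi\|\ge x)\le\mathbb E\min\{\|\xi\|^2/x^2,1\}\le3b(\sigma/x)^\alpha.\tag{7}$$

We can write $\xi_i=\sigma\sqrt{2Y_i}\,Z_i$ with $\mathbb Ee^{-sY_i}=e^{-s^{\alpha/2}}$, so that $\mathbb EY_i^{-1}=\Gamma(1+2/\alpha)$. Conditioning on the $Y_i$ and using convexity of relative entropy gives

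$$\mathrm{KL}(\xi+m\,\|\,\xi)\le C\|m\|^2/\sigma^2.\tag{8}$$

Finally, if $\Theta$ is uniform on the unit sphere of an $r$-dimensional subspace, then

$$\mathbb Ee^{\langle\Theta,x\rangle}\le e^{\|x\|^2/(2r)}.\tag{9}$$

### B. Round Complexity of Invariant Algorithms

The first lemma turns invariance into a constraint on the iterates.

**Lemma 1.** Every $b$-invariant algorithm is equivalent to a $b$-span algorithm. Equivalent algorithms have the same trajectory law on every instance.

*Proof:* See Appendix A.

The next two lemmas show that an adaptively chosen signal barely tilts the span of the interference.

**Lemma 2.** If $b\ge8$ and $W\subset\mathbb R^b$ is a subspace of dimension at most $b/2$, then
$$\mathbb E\operatorname{dist}(\xi,W)^{-2}\le C\sigma^{-2}b^{-2/\alpha}.$$

*Proof:* See Appendix B.

**Lemma 3.** Let $b\ge8$ and $\dim W+n\le b/2$. Let $\xi_1,\dots,\xi_n\in\mathbb R^b$ be independent interference vectors, and let $m_s$ be a function of $\xi_1,\dots,\xi_{s-1}$. Let $P_0$ and $P_1$ be the orthogonal projectors onto $W+\operatorname{span}\{\xi_s\}$ and $W+\operatorname{span}\{\xi_s+m_s\}$. Then
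$$\mathbb E\|P_1(I-P_0)\|_F^2\le\frac{C}{\sigma^2b^{2/\alpha}}\sum_{s=1}^n\mathbb E\|m_s\|^2.$$

*Proof:* See Appendix C.

The last lemma supplies a loss that forces an algorithm to locate many directions in succession.

**Lemma 4.** There are absolute constants $\delta\in(0,1/4)$ and $\ell$ with the following property. Given orthonormal $u_1,\dots,u_J$, put $\bar u_j=u_1+\dots+u_j$ and $r_0=\sqrt J/\delta$. There are functions $F_0,\dots,F_J$, with $F_j$ determined by $J$ and $u_1,\dots,u_j$, such that:

(a) $\nabla F_J$ is $\ell$-Lipschitz and $F_J(0)-\inf F_J\le2J$.

(b) $\nabla F_j(w)\in\operatorname{span}\{w,u_1,\dots,u_j\}$ and $\|\nabla F_j(w)-\nabla F_{j-1}(w)\|\le\ell$.

(c) $\nabla F_J(w)=\nabla F_j(w)$ if $\|w\|\ge r_0$. The same holds if $\|w-\bar u_j\|\ge1/4$ and $|\langle u_l,w\rangle|<\delta$ for all $l>j$.

(d) If $\|\nabla F_J(w)\|<\delta$, then $\|w\|<r_0$ and $\langle u_J,w\rangle\ge1/2$.

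*Proof:* See Appendix D.

Let $T_b$ be the least $T$ for which some $b$-invariant algorithm succeeds on every instance satisfying Assumptions 1 and 2. Define $T_{\rm all}$ in the same way over all algorithms, with precoding allowed.

**Theorem 1.** For each $\alpha\in(0,2]$ there is $C_0$ such that, whenever

$$K\ge C_0,\qquad d\ge C_0K\ln(d+\rho),\qquad N\ge C_0\sigma_c^2(G^2+L\Delta)/\epsilon^2\tag{10}$$

and $d\ge2$, we have $T_{\rm all}\asymp K(1+\rho)$ and, for every $b$ dividing $d$,

$$\boxed{\,T_b\asymp K(1+\rho)+\min\{K\rho\,b^{2/\alpha-1},\ b\}.\,}\tag{11}$$

The same formula holds for $b$-span algorithms.

*Proof:* See Appendix E for the lower bounds and Appendix F for the upper bounds.

**Remark 1.** A block of interference has typical squared norm $\sigma^2b^{2/\alpha}$, carried mostly by a few entries. Entrywise processing reduces its effective energy to $\sigma^2b$. An invariant algorithm cannot do this until it has found the coordinate axes. The cap $b$ in (11) is the cost of finding them.

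**Remark 2.** For Gaussian interference, (11) does not depend on $b$. For $\alpha=1.5$ and $d\approx1.1\times10^7$, as in the ResNet-18 experiments of [1], the factor $d^{2/\alpha-1}$ is about $220$. This is a worst-case order of magnitude and not a prediction for those experiments.

**Remark 3.** The condition on $N$ does not affect the dependence on $d$, $b$ or $\sigma$. Without it, the lower bounds lose at most a factor $1+\nu$. For the upper bounds, averaging $m$ rounds at one point replaces $(\nu,\sigma)$ by $(\nu/m,\sigma m^{1/\alpha-1})$. This restores the condition with an $m$ independent of $d,b,\sigma$.

### C. Convergence Rate of Adam Over the Air

Put $\varsigma=1$ in plain mode and $\varsigma=\sqrt d$ in spread mode. Set
$$\tau=\max\{\sigma,\epsilon/\varsigma\},\qquad\Lambda=d\sigma^\alpha\tau^{2-\alpha}/\epsilon^2.$$

**Theorem 2.** There is $\kappa=\kappa(\alpha,p,\beta_2)>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that $\nu(G^2+\epsilon^2)\le\kappa\epsilon^2$. Then (3), with $\eta=\kappa\tau/(L(1+\Lambda))$, succeeds for all $T\ge\kappa^{-2}K(1+\Lambda)$. Its round complexity is therefore

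$$O\big(K(1+\rho+\rho^{\alpha/2}d^{1-\alpha/2})\big)\ \text{ in plain mode},\qquad O\big(K(1+\rho)\big)\ \text{ in spread mode}.$$

*Proof:* See Appendix G.

**Remark 4.** For every $\alpha<2$ we have $1-\alpha/2<\min\{2/\alpha-1,1\}$. At fixed $K$ and $\rho$, plain Adam-OTA thus beats every rotation-invariant algorithm by a power of $d$, in the worst case over the same instances. Spread mode attains $T_{\rm all}$.

**Corollary 1.** Assume (10), and let the precoders be Haar distributed, either fixed or independent across rounds. Suppose the server passes $R_t^\top g_t$ to an algorithm with no other access to the precoders. To succeed on every instance, that algorithm needs at least $cT_d$ rounds. This applies to Adam as well.

*Proof:* See the end of Appendix E.

## VI. Conclusion

Under stable interference, the tail index determines how the cost of a shared stepsize grows with the number of entries sharing it. Formula (11) gives this cost up to constants, and entrywise normalization before despreading removes it.

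We have not shown that the plain-mode bound is tight, and Theorem 2 does not cover $\beta_1>0$. The algorithm attaining the cap $b$ is not claimed to be computationally efficient. Matrix optimizers such as Muon have a different symmetry group, and their complexity on this channel remains open.

## Appendix

### A. Proof of Lemma 1

Given $w_t$, the response has a density $q(\cdot\mid w_t)$. The expectation of a bounded function $\varphi$ of the trajectory is therefore
$$\int\mathbb E_\omega\Big[\varphi(A(\omega,g),g)\prod_{t<T}q(g_t\mid A_t(\omega,g))\Big]dg.$$
This is the same for equivalent algorithms.

An invariant $A$ is equivalent to $A^O$ with independent Haar blocks $O^B$. We sample these blocks only as needed, as in [22]. At any time, $O^B$ is known on a subspace $E'$, whose image $E$ is spanned by the vectors $w_s^B,g_s^B$ seen so far. Conditionally, $O^B$ is a Haar isometry from $E'^\perp$ to $E^\perp$.

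To apply $O^B$ to a new vector, send its component in $E'^\perp$ to a vector of the same length along the projection of a fresh Gaussian $z_t^B$ onto $E^\perp$. Apply $(O^B)^\top$ in the same way, with separate Gaussians. Include all these Gaussians in the seed. By induction, (2) holds with $W_0^B=\operatorname{span}\{z_0^B,\dots,z_T^B\}$. ∎

### B. Proof of Lemma 2

Let $P$ project onto $W^\perp$, which has dimension $r\ge b/2$. Integrating (6) over $s>0$ gives
$$\mathbb E\|P\xi\|^{-2}=\frac{\Gamma(1+2/\alpha)}{2\sigma^2}\,\mathbb E\|PZ\|_\alpha^{-2}.$$
Write $PZ=\|PZ\|\Theta$. The two factors are independent, and $\mathbb E\|PZ\|^{-2}=1/(r-2)\le4/b$. By Hölder's inequality,
$$1=\sum_i\Theta_i^2\le\Big(\sum_i|\Theta_i|^\alpha\Big)^{\frac2{4-\alpha}}\Big(\sum_i\Theta_i^4\Big)^{\frac{2-\alpha}{4-\alpha}}.$$
Hence $\|\Theta\|_\alpha^{-2}\le(\sum_i\Theta_i^4)^{q}$, where $q=2/\alpha-1$. By (9), each $\Theta_i^4$ has $L^{\max\{q,1\}}$ norm at most $C/b^2$. Minkowski's and Jensen's inequalities give $\mathbb E\|\Theta\|_\alpha^{-2}\le Cb^{-q}$. Multiplying by $4/b$ proves the lemma. ∎

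### C. Proof of Lemma 3

Almost surely $\operatorname{tr}P_0=\dim W+n\ge\operatorname{tr}P_1$. Thus
$$\|P_1(I-P_0)\|_F^2=\operatorname{tr}P_1-\operatorname{tr}P_0P_1\le\|(I-P_1)P_0\|_F^2.$$

Let $\zeta_s$ be the component of $\xi_s$ orthogonal to $W+\operatorname{span}\{\xi_r:r\ne s\}$, divided by its squared norm. For every $x$, we have $P_0x-\sum_s\langle\zeta_s,x\rangle\xi_s\in W$. Also $(I-P_1)\xi_s=-(I-P_1)m_s$. Therefore
$$\|(I-P_1)P_0\|_F^2\le\Big\|\sum_sm_s\zeta_s^\top\Big\|_F^2=\sum_{r,s}\langle m_r,m_s\rangle\langle\zeta_r,\zeta_s\rangle.$$

For a diagonal term, condition on all $\xi_r$ with $r\neq s$. This fixes $m_s$, so Lemma 2 bounds the expectation by $C\sigma^{-2}b^{-2/\alpha}\mathbb E\|m_s\|^2$. We may assume these bounds are finite. The other terms are then integrable by Cauchy–Schwarz.

For $r<s$, replacing $\xi_s$ by $-\xi_s$ preserves the joint law. It leaves $m_r,m_s,\zeta_r$ unchanged and negates $\zeta_s$. Every off-diagonal term therefore has mean zero. ∎

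### D. Proof of Lemma 4

Constants in this proof are absolute and independent of $\delta$, which is taken small. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Write $x_i=\langle u_i,w\rangle$ and define
$$\phi(x)=\int_0^x\min\{1,2(s-\delta)_+\}\,ds,\qquad\theta(x)=x^2\chi\big(x/(2\delta)\big).$$
For $i\le j$, put
$$Q_{ij}(w)=\sum_{l<i}(x_l-1)^2+x_i^2+\sum_{i<l\le j}\theta(x_l)+\Big\|w-\sum_{l\le j}x_lu_l\Big\|^2.$$
The functions are
$$F_j(w)=\frac{\|w\|^2}2-\chi\Big(\frac{\|w\|^2}{r_0^2}\Big)\Phi_j(w),\qquad\Phi_j=\sum_{i\le j}\phi(x_i)+2\delta S_j,\qquad S_j=\sum_{i\le j}x_i\,\chi(16Q_{ij}).$$

**Bounds on $S_j$.** We have $|\theta''|\le C$. So $Q_{ij}$ is nonnegative with Hessian of norm at most $C$, which implies $\|\nabla Q_{ij}\|^2\le CQ_{ij}$. On $\{Q_{ij}\le1/16\}$ we have $|x_i|\le1/4$ and $x_l\ge3/4$ for $l<i$. These sets are thus disjoint for different $i$. Consequently $|S_j|\le1/4$ and $\|\nabla S_j\|,\|\nabla^2S_j\|\le C_1$.

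**Parts (a) and (b).** On $\|w\|\le r_0$, we have $|\Phi_j|\le2\sqrt Jr_0$ and $\|\nabla\Phi_j\|\le2\sqrt J$, and $\nabla\Phi_j$ is $3$-Lipschitz. The radial cutoff has gradient at most $C/r_0$ and Hessian at most $C/r_0^2$. By the product rule, $\nabla F_J$ is $C$-Lipschitz and

$$\|\nabla F_J(w)-w\|\le C\sqrt J.\tag{12}$$

Also $F_J(0)=0$ and $F_J(w)\ge\|w\|^2/2-\sqrt J\|w\|-1\ge-2J$.

The span property holds because $F_j$ is a function of $\|w\|^2,x_1,\dots,x_j$. On $\|w\|\le r_0$, the difference $\Phi_j-\Phi_{j-1}$ has absolute value at most $2r_0$ and gradient of norm at most $2$. The product rule gives the rest of (b).

**Part (c).** If $\|w\|\ge r_0$, all the gradients equal $w$. Otherwise let $j<J$ and assume the second condition. Near $w$ we have $\phi(x_l)=0$ and $\theta(x_l)=x_l^2$ for $l>j$. Hence $Q_{iJ}=Q_{ij}$ for $i\le j$.

Moreover $Q_{j+1,J}(w)=\|w-\bar u_j\|^2\ge1/16$, and $Q_{iJ}(w)\ge(x_{j+1}-1)^2>1/16$ for $i>j+1$. All additional terms of $\Phi_J$ therefore vanish at $w$ together with their gradients.

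**Part (d).** If $\|w\|^2\ge r_0^2/2$, then (12) gives $\|\nabla F_J(w)\|\ge1$. It remains to treat $\|w\|^2<r_0^2/2$ with $x_J<1/2$. Here the radial cutoff equals $1$.

Let $\mathcal Z=\{\sum_iz_iu_i:z_i\in\{0,2\delta,1\}\}$. Since $|x-\phi'(x)|=\operatorname{dist}(x,\{0,2\delta,1\})$,
$$\Big\|w-\sum_i\phi'(x_i)u_i\Big\|=D:=\operatorname{dist}(w,\mathcal Z).$$
If $D\ge(2C_1+1)\delta$, then $\|\nabla F_J(w)\|\ge\delta$.

Otherwise take a nearest point of $\mathcal Z$. Since $D<1/2$, it has $z_J\ne1$. Let $i$ be the first index with $z_i\ne1$. Both $\theta$ and $\theta'$ vanish on $\{0,2\delta,1\}$, so
$$Q_{iJ}(w)\le CD^2+(2\delta+D)^2<1/32.$$
Thus $S_J=x_i$ near $w$. Since $x-\phi'(x)\le\delta$ for $x\le1$, we obtain $\langle u_i,\nabla F_J(w)\rangle=x_i-\phi'(x_i)-2\delta\le-\delta$. ∎

### E. Proof of Theorem 1: Lower Bounds

**Step 1: A random instance.** Let $J=\lfloor\delta^2K/(8\ell)\rfloor\ge2$ and $s_0=2\epsilon\ell/(\delta L)$. Give every client the loss $(2\epsilon s_0/\delta)F_J(w/s_0)$. Assumptions 1 and 2 hold.

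After rescaling, the loss is $F_J$ and the interference has scale $\sigma'$, where $\sigma'^2d=\delta^2\rho/4$. A valid output must satisfy $\|\nabla F_J(w_T)\|\le\delta/2$. Fading enters the proof only through $\mathbb E\bar h_t^2=1+\nu\le2$. It suffices to consider $T\le K(1+\rho)+d$, so that $\ln(T+1)\le C\ln(d+\rho)$.

For a block size $b\ge2J$, draw $(u_1^B,\dots,u_J^B)$ independently in each block, as $\sqrt{b/d}$ times a Haar orthonormal frame. Then $u_1,\dots,u_J$ are orthonormal. Given $u_1,\dots,u_j$, the blocks of any later $u_l$ are independent and uniform on spheres in subspaces of dimension at least $b/2$. By (9), for $z>0$,

$$\mathbb P(\langle u_l,x\rangle\ge z\mid u_1,\dots,u_j)\le e^{-z^2d/(4\|x\|^2)}.\tag{13}$$

**Step 2: Revealing one direction at a time.** Define an auxiliary run with levels $j_t$, starting from $j_{-1}=0$. If $j_{t-1}=j<J$ and $\|w_t-\bar u_j\|<1/4$, set $j_t=j+1$. Otherwise set $j_t=j_{t-1}$. Round $t$ is answered using $F_{j_t}$.

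Call the run *regular* if $|\langle u_l,w_t\rangle|<\delta$ whenever $t\le T$, $l>j_{t-1}$ and $\|w_t\|<r_0$. The event $\{j_{t-1}=j\}$, and $w_t$ on this event, depend on the frame only through $u_1,\dots,u_j$. By (13) and (10), the run is irregular with probability at most
$$2(T+1)Je^{-\delta^4d/(4J)}\le1/8.$$

A regular run coincides with the true run, by Lemma 4(c). When the level rises to $j+1$, this uses $\|w_t-\bar u_{j+1}\|>3/4$. By Lemma 4(d), a regular run has a valid output only if $j_{T-1}=J$.

Let $t_j$ be the first round at level $j$. Let $\mathcal H_j$ consist of the seed, $u_1,\dots,u_{j-1}$, and the history through the query $w_{t_j}$. Given $\mathcal H_j$, the vector $u_j$ still has the law described in Step 1, and the channel from round $t_j$ on is fresh.

Suppose an integer $n\ge0$ satisfies, for $1\le j<J$ and on $\{t_j<T\}$,

$$\mathbb P\big(t_{j+1}\le\min\{t_j+n,T\}\mid\mathcal H_j\big)\le1/8.\tag{14}$$

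If $T\le(J-1)(n+1)/2$, then $t_J<T$ forces more than half of these $J-1$ events to occur. By Markov's inequality, this has probability at most $1/4$. The output is then valid with probability at most $3/8$, so the algorithm fails on some instance.

To verify (14), condition on $\mathcal H_j$ and answer the next $n'=\min\{n,T-t_j\}$ rounds using $F_j$. This agrees with the auxiliary run until its level rises. The event in (14) becomes the event $E$ that one of $w_{t_j+1},\dots,w_{t_j+n'}$ is within $1/4$ of $\bar u_j$.

**Step 3: All algorithms.** Draw the frame with $b=d$. Let $\mathbb Q$ be the law obtained by answering these rounds using $F_{j-1}$ instead. Under $\mathbb Q$, the queries are independent of $u_j$.

On $E$, some $x=w_t-\bar u_{j-1}$ has $\langle u_j,x\rangle\ge3/4$ and $\|x\|\le5/4$. So (13) gives $\mathbb Q(E)\le Te^{-d/12}\le e^{-d/24}$.

Reveal the fading gains. The chain rule, (8) and Lemma 4(b) give $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cn/\sigma'^2\le Cnd/\rho$. Orthogonal precoding does not change this bound. By data processing,
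$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(E))}\le\frac18$$
for $n=\lfloor c\rho\rfloor$. Hence $T_{\rm all}\ge cK(1+\rho)$.

**Step 4: Span algorithms.** By Lemma 1, it suffices to treat $b$-span algorithms. If $J>b/200$, then $b\le CK$, and Step 3 already gives (11) from below. Assume therefore that $J,T\le b/200$, and draw the frame with block size $b$.

Let $W^B$ be spanned by $W_0^B$, the responses $g_t^B$ with $t<t_j$, and $u_1^B,\dots,u_{j-1}^B$. Then $\dim W^B+n'\le2T+J$. In the rounds under consideration,
$$g_t=\bar h_t\nabla F_{j-1}(w_t)+m_t+\xi_t,\qquad m_t=\bar h_t(\nabla F_j-\nabla F_{j-1})(w_t),$$
and $\mathbb E\|m_t\|^2\le2\ell^2$.

Let $P_0^B,P_1^B$ be the projectors of Lemma 3 for $W^B$, $(\xi_t^B)$ and $(m_t^B)$. By Lemma 4(b), (2) and induction, each $w_t^B$ with $t\le t_j+n'$ lies in the range of $P_1^B$. So does $\bar u_{j-1}^B$. Hence $E$ implies
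$$\sum_B\|P_1^Bu_j^B\|^2\ge15/16.$$

On the other hand,
$$\|P_1^Bu_j^B\|^2\le2\|P_0^Bu_j^B\|^2+\frac{2b}d\|P_1^B(I-P_0^B)\|_F^2.$$
In the first term, $P_0^B$ is independent of $u_j$ and has rank at most $2T+J$. For the second, condition on $u_j$, the fading, and the interference in the other blocks, and apply Lemma 3. Summing over blocks gives
$$\mathbb E\sum_B\|P_1^Bu_j^B\|^2\le\frac{4(2T+J)}b+\frac{Cn}{\rho\,b^{2/\alpha-1}}.$$

For $n=\lfloor c\rho b^{2/\alpha-1}\rfloor$, the right side is at most $0.11$. Markov's inequality gives (14). Success therefore requires $T\ge c\min\{K\rho b^{2/\alpha-1},b\}$. Together with Step 3, this proves the lower bound. ∎

**Proof of Corollary 1.** The algorithm sees the unprecoded channel with interference $R_t^\top\xi_t$. Draw the frame with $b=d$. The joint law of the frame and this interference is invariant under a common rotation. The average success probability is therefore unchanged when the algorithm is replaced by its Haar conjugate, which is equivalent to a span algorithm.

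Conditionally on the precoders, the interference vectors are independent and symmetric, have densities, and satisfy Lemma 2. So Lemmas 1 and 3 and Step 4 apply unchanged. Step 3 already allows precoding. ∎

### F. Proof of Theorem 1: Upper Bounds

**Step 1: Descent.** Suppose that at the current point $w$ the server can form $\hat g=\nabla f(w)+z+e$. Assume $z$ has conditional mean zero, and
$$\mathbb E\|z\|^2\le V,\qquad\mathbb E\|e\|^2\le\tfrac14\mathbb E\|\nabla f(w)\|^2+\epsilon^2/32.$$
Take $L\eta=(15+60V/\epsilon^2)^{-1}$. Smoothness and Young's inequality give
$$\mathbb Ef(w-\eta\hat g)\le\mathbb Ef(w)-\tfrac\eta4\mathbb E\|\nabla f(w)\|^2+\tfrac32L\eta^2V+\tfrac{\eta\epsilon^2}{50}.$$
Run $\lceil16\Delta/(\eta\epsilon^2)\rceil=O(K(1+V/\epsilon^2))$ steps from the origin. A uniformly chosen iterate has expected squared gradient norm at most $\epsilon^2/2$, so the method succeeds.

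**Step 2: An invariant median.** Fix an integer $q>2/\alpha$ and put $k=2q-1$. On $\mathbb R^b$ we use the projection median [23], in the form
$$M(y_1,\dots,y_k)=\mathbb E_Z\big[Z\operatorname{med}_l\langle Z,y_l\rangle\big].$$
It is odd and commutes with translations and orthogonal maps. Bessel's inequality gives $\|\mathbb E[Z\varphi(Z)]\|^2\le\mathbb E\varphi(Z)^2$. A scalar median is $1$-Lipschitz in the maximum norm and lies between the extremes of any $q$ of its arguments. Hence
$$\|M(y)-M(y')\|^2\le\sum_l\|y_l-y'_l\|^2,\qquad\|M(y)\|^2\le q\,(\operatorname{med}_l\|y_l\|)^2.$$

By (7), $\mathbb P(\operatorname{med}_l\|\xi_l^B\|\ge x)\le2^k(3b\sigma^\alpha x^{-\alpha})^q$. Thus $M(\xi_1^B,\dots,\xi_k^B)$ has second moment at most $C\sigma^2b^{2/\alpha}$. Its mean is zero by symmetry.

Query $w$ for $k$ rounds and apply $M$ in each block. Let $z$ be the blockwise median of the interference alone. By (5), the remaining error satisfies $\mathbb E\|e\|^2\le k\nu(\mathbb E\|\nabla f(w)\|^2+G^2)$. By (10), Step 1 applies with $V=C\sigma^2d\,b^{2/\alpha-1}$. The algorithm is $b$-invariant, so

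$$T_b\le CK(1+\rho\,b^{2/\alpha-1}).\tag{15}$$

For $b=1$ this is the entrywise median of [5], and it gives the upper bound on $T_{\rm all}$.

**Step 3: Learning the axes.** We give an algorithm that succeeds even when the interference is rotated by an unknown block-diagonal orthogonal matrix. Since the class of instances is rotation invariant, its Haar conjugate is $b$-invariant and also succeeds.

Query the origin $2n$ times, with $n$ odd, and subtract the responses in pairs. In a given block this yields i.i.d. copies $D_1,\dots,D_n$ of a vector $D$. For a unit vector $a$, let
$$\hat s(a)=\operatorname{med}_l|\langle a,D_l\rangle|,$$
and let $s(a)$ be the scale of the interference in direction $a$. Always $s(a)^2\le\sigma^2b^{2/\alpha-1}$, and some orthonormal basis $(a_i^*)$ has $s(a_i^*)=\sigma$. Choose, measurably, an orthonormal basis $(a_i)$ minimizing the continuous function $\sum_i\hat s(a_i)^2$.

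Half-spaces in $\mathbb R^b$ have VC dimension $b+1$. Their empirical probabilities thus have expected uniform error at most $C\sqrt{b/n}$ [24]. By the bounded differences inequality, we can choose $n=O(b)$ so that this error is at most $1/16$ except with probability $b^{-2/\alpha}$.

On that good event, for every unit vector $a$, both $\{|\langle a,D\rangle|\le\hat s(a)\}$ and $\{|\langle a,D\rangle|\ge\hat s(a)\}$ have probability at least $3/8$. The first fact and the density bound give $s(a)\le C\hat s(a)$. The second fact, (7) and Chebyshev's inequality give
$$\hat s(a_i^*)^2\le C\big(\sigma^2+\operatorname{Var}\langle a_i^*,X_0^B\rangle\big).$$
Off the good event, $\sum_is(a_i)^2\le\sigma^2b^{2/\alpha}$.

Use the minimality of $(a_i)$ and sum over blocks. By (5), (10) and $\|\nabla f(0)\|^2\le2L\Delta$,
$$\mathbb E\sum_{i=1}^ds(a_i)^2\le C(d\sigma^2+\epsilon^2).$$

Now run Step 2 with scalar medians in the learned basis. That step uses only the marginal law of each coordinate, so Step 1 applies with $V=C(d\sigma^2+\epsilon^2)$. Hence $T_b\le C(b+K(1+\rho))$. Taking the minimum with (15) proves (11). By Lemma 1, the bound also holds for span algorithms. ∎

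### G. Proof of Theorem 2

Constants here depend on $\alpha,p,\beta_2$, but not on $\kappa$. Let $y_t=R_t\nabla f(w_t)$ and $a_{t,i}=(\tau^p+\beta_2v_{t-1,i})^{1/p}$. Note that $a_{t,i}\ge\tau\ge\sigma$.

**Step 1: One entry.** Condition on the past and on $R_t$, and drop the indices. The normalized entry is $\psi(g/a)$, where
$$\psi(x)=x\big(1+(1-\beta_2)|x|^p\big)^{-1/p}.$$
The function $\psi$ is odd and bounded. It satisfies $0<\psi'\le1$, and $\psi'\ge c$ on $[-2,2]$. Since $\mathbb P(|\xi|\le a)\ge c$, the function $m(x)=\mathbb E\psi((x+\xi)/a)$ is odd and increasing, with
$$|m(x)|\asymp|x|/(a+|x|).$$

Put $U(x)=x^2/(a+|x|)$. For all $y$ and $e$,
$$y\,m(y+e)\ge cU(y)-CU(e).$$
If $|e|\le|y|/2$, this follows from monotonicity. Otherwise both $|y\,m(y+e)|$ and $U(y)$ are at most $CU(e)$.

The fading error in entry $i$ is $e=(\bar h_t-1)y+(R_te_t)_i$. We have $U(x+x')\le4U(x)+4U(x')$ and $U(sx)\le(|s|+s^2)U(x)$. Writing $\gamma_i=\mathbb E(R_te_t)_i^2$, we get
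$$\mathbb EU(e)\le8\sqrt\nu\,U(y)+4\gamma_i/\tau,\qquad\sum_i\gamma_i\le\nu G^2.$$

Since $\nu\le\kappa$, for small $\kappa$ this yields the first bound below. The second uses $\psi(x)^2\le C\min\{x^2,1\}$, the inequality $\min\{x^2/a^2,1\}\le2U(x)/\tau$, and (7):
$$\mathbb E[y\,\psi(g/a)]\ge cU(y)-C\gamma_i/\tau,\qquad\mathbb E\psi(g/a)^2\le C\big(U(y)/\tau+\gamma_i/\tau^2+(\sigma/\tau)^\alpha\big).$$

**Step 2: Descent.** Set $\mu=\eta/\tau$ and $H_t=\tau\sum_iy_{t,i}^2/(a_{t,i}+|y_{t,i}|)$. Summing over entries gives
$$\mathbb E\|w_{t+1}-w_t\|^2\le C\mu^2\big(\mathbb EH_t+(\kappa+\Lambda)\epsilon^2\big).$$
Since $L\mu=\kappa/(1+\Lambda)$, smoothness gives, for small $\kappa$,
$$\mathbb Ef(w_{t+1})\le\mathbb Ef(w_t)-c\mu\,\mathbb EH_t+C\mu\kappa\epsilon^2.$$

From now on let $t$ be the uniform output index, and put $w_s=w_0$ for $s<0$. We have $\Delta/(\mu T)\le\kappa\epsilon^2$. Telescoping, and then adding $k$ consecutive increments, gives

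$$\mathbb EH_t\le C\kappa\epsilon^2,\qquad\mathbb E\|\nabla f(w_t)-\nabla f(w_{t-k})\|^2\le\frac{Ck^2\kappa^2\epsilon^2}{1+\Lambda}.\tag{16}$$

**Step 3: Removing the denominators.** Let $\lambda=\beta_2^{1/(2p)}$. Unrolling $v_{t-1}$ gives $a_{t,i}\le C(\tau+s_i+z_i)$, where
$$s_i=\sum_{k=1}^t\lambda^k|(R_{t-k}X_{t-k})_i|,\qquad z_i=\max_{1\le k\le t}\lambda^k|\xi_{t-k,i}|.$$

Write $y=y_t$, $r=\|y\|=\|\nabla f(w_t)\|$ and $E=\{r>\epsilon\}$. On $E$, draw an index $I$ with probabilities $y_i^2/r^2$. Then
$$\mathbb EH_t\ge\mathbb E\Big[\mathbf 1_E\,\frac{\tau r^2}{a_{t,I}+|y_I|}\Big].$$

Fix $M\ge1$. On $E$, if $z_I\le M\tau$ and $s_I+|y_I|\le Mr/\varsigma$, the last fraction is at least $c\epsilon^2/M$, because $\epsilon/\varsigma\le\tau$. By (16),

$$\mathbb P(E)\le CM\kappa+\mathbb P(E,\ s_I+|y_I|>Mr/\varsigma)+\mathbb P(E,\ z_I>M\tau).\tag{17}$$

**Step 4: The signal term.** We have
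$$\|X_{t-k}\|\le|\bar h_{t-k}|\big(r+\|\nabla f(w_t)-\nabla f(w_{t-k})\|\big)+\|e_{t-k}\|.$$
By (5), (16) and Cauchy–Schwarz, $\mathbb E[\mathbf 1_E\|s\|/r]\le C\sum_kk\lambda^k\le C$.

In plain mode, $s_I+|y_I|\le\|s\|+r$. In spread mode, $s$, $z$ and $r$ are determined before $R_t$ is drawn. Averaging over $R_t$ with (4) gives, on $E$,
$$\mathbb P(I=i\mid\text{past})\le4/d,\qquad\mathbb E[s_I+|y_I|\mid\text{past}]\le(4\|s\|+7r)/\sqrt d.$$
In both modes, Markov's inequality bounds the second term of (17) by $C/M$.

**Step 5: The interference term.** By (7), $\mathbb P(z_i>M\tau)\le CM^{-\alpha}$ for each fixed $i$. In spread mode, the last term of (17) is therefore at most $CM^{-\alpha}$.

In plain mode, $I$ may be correlated with recent impulses, so we compare with an earlier gradient. Let $k_0\ge1$ be the least integer with $\lambda^{\alpha k_0}(1+\Lambda)\le1$. Then $k_0\le C\sqrt{1+\Lambda}$. Since $\tau\ge\epsilon$, we have $d(\sigma/\tau)^\alpha\le\Lambda$. A union bound shows that $\lambda^k|\xi_{t-k,i}|>M\tau$ for some $i$ and some $k>k_0$ with probability at most $CM^{-\alpha}$.

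Let $\mathcal B$ be the set of entries $i$ for which this inequality holds with some $k\le k_0$. Given $t$, this set is independent of $y'=\nabla f(w_{t-k_0})$. With the convention $0/0=0$,
$$\mathbb E\big[\|y'^{\mathcal B}\|^2/\|y'\|^2\big]\le CM^{-\alpha}.$$

By (16), $\mathbb E\|y-y'\|^2\le C\kappa^2\epsilon^2$. So $\|y-y'\|\le\epsilon$ except with probability $C\kappa^2$. On $E\cap\{\|y-y'\|\le\epsilon\}$ we have $\|y'\|\le2r$, and the conditional probability that $I\in\mathcal B$ is
$$\frac{\|y^{\mathcal B}\|^2}{r^2}\le\frac{8\|y'^{\mathcal B}\|^2}{\|y'\|^2}+\frac{2\|y-y'\|^2}{\epsilon^2}.$$
The last term of (17) is thus at most $C(M^{-\alpha}+\kappa^2)$.

Altogether, $\mathbb P(E)\le C(M\kappa+M^{-1}+M^{-\alpha}+\kappa^2)$. Choosing $M$ large and then $\kappa$ small makes this at most $1/2$. Finally, $\Lambda=\max\{\rho,\rho^{\alpha/2}d^{1-\alpha/2}\}$ in plain mode, and $\Lambda=\max\{\rho,\rho^{\alpha/2}\}\le1+\rho$ in spread mode. ∎
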